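# Complete Assume-Admissible Synthesis for Auction-Based Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In auction-based scheduling, two independently designed policies, called tenders, bid for the right to extend a path in a finite graph. Avni, Mallik and Sadhukhan showed that for overlapping reachability objectives on graphs of out-degree at most two, there are always tenders that succeed against all admissible partners. They left open whether their algorithm is complete on other graphs. We show that it is not, and we give a complete algorithm for all finite graphs and all pairs of parity objectives. Tenders are deterministic and history-dependent, ties go to the first tender, and admissibility refers to a given initial split of the budget. The budgets with which a tender can succeed form at most four intervals. For a fixed number of colours, which covers reachability and Büchi objectives, we compute these intervals in polynomial time with an oracle for simple stochastic games, so the synthesis problem is in NP ∩ coNP. For an unbounded number of colours, it is NP-complete.

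## 1 Introduction

A controller often serves two purposes that pull in different directions. A warehouse robot, for instance, has to deliver parcels and also has to return to its charger. It is attractive to design one policy for each purpose and to settle their disagreements at runtime.

*Auction-based scheduling*, due to Avni, Mallik and Sadhukhan [5], settles them with money. Two *tenders*, with objectives $\Phi_1$ and $\Phi_2$, share a budget of 1. In every step both place a bid, and the winner pays its bid to the loser and chooses the next vertex of a graph. A tender that must succeed against every partner may need too much money. In *assume-admissible* synthesis, it only has to succeed against partners that are undominated with respect to their own objective, and it has to be undominated itself.

The main theorem of [5, Thm. 5] says that this is always possible for overlapping reachability objectives on *binary* graphs, where out-degrees are at most two. Their algorithm deletes the vertices that are hopeless for both objectives and solves two zero-sum bidding games. Its completeness on general graphs is left open, both for reachability and for Büchi objectives.

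Admissibility, however, restricts bids as well as edges. We show that an admissible tender that cannot yet guarantee its objective must bid *at least* an amount that depends on its budget. This restriction can be exploited by the partner, and it can hurt the tender itself. Deleting vertices captures neither effect.

We solve the problem for two parity objectives on arbitrary finite graphs. Tenders are deterministic and history-dependent, ties go to the first tender, and admissibility is evaluated at a given initial split (see Remark 1). Our results are as follows.

- We characterize the admissible tenders exactly (Theorem 1).
- We give a closed-form interval of successful splits (Theorem 2). On binary graphs, its length is the probability that a random walk satisfies both objectives. This implies the main theorem of [5] in our model, and it shows that their algorithm is incomplete on general graphs.
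- Our main result (Theorem 3) determines *all* successful splits. For a fixed number of colours, they are computable in polynomial time with an oracle for simple stochastic games, and the problem is in NP ∩ coNP. For an unbounded number of colours, the problem is NP-complete.

## 2 Preliminaries

*Graphs.* A graph $\mathcal G=\langle V,v^0,E\rangle$ is finite and directed, with initial vertex $v^0$. Every vertex $v$ has a nonempty set $E(v)$ of successors. A *sink* is its own only successor. BSCC stands for bottom strongly connected component. For $f\colon V\to\mathbb R$, let $f^-(v)$ and $f^+(v)$ be the minimum and the maximum of $f$ on $E(v)$.

*Objectives.* An objective is a set of infinite paths, and $\Psi^c$ is the complement of $\Psi$. An objective is *Muller* if membership depends only on the set of vertices visited infinitely often. The *parity* objective of a colouring $V\to\mathbb N$ requires the largest colour seen infinitely often to be even. Throughout, $\Phi_1,\Phi_2$ are parity objectives with colourings $\mathit{Col}_1,\mathit{Col}_2$. They *overlap* if some path from $v^0$ satisfies both.

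Büchi objectives need two colours. Other $\omega$-regular objectives are handled by a product with deterministic parity automata, which preserves out-degrees and the tree of paths. For two reachability objectives, the product has at most $4|V|$ vertices and two colours.

*Turn-based games.* A *two-parity* condition is a union of two parity conditions, and hence a Rabin condition. We use three known results.

- **(K1)** In a finite turn-based stochastic game, a player with a two-parity condition has an optimal pure positional strategy, and the opponent has an optimal pure finite-memory strategy. Once a positional strategy of the former is fixed, the values of the resulting Markov decision process (MDP) are computable in polynomial time [11]. Games without randomness are a special case.
- **(K2)** Values and optimal strategies of stochastic parity games are computable in polynomial time with an oracle for simple stochastic games (SSGs) [1]. The decision problem for SSGs is in NP ∩ coNP [14].
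- **(K3)** Deciding whether a player can win a two-parity condition in a finite turn-based game is NP-hard [12].

## 3 The Auction-Based Scheduling Framework

There are two players, $i\in\{1,2\}$ and $-i=3-i$. In the *configuration* $\langle v,B\rangle_i$, the current vertex is $v$, Player $i$ has budget $B\in[0,1]$, and the other player has $1-B$. A *move* of Player $i$ is a pair $(b,u)$ with $0\le b\le B$ and $u\in E(v)$. Its *prize* is the configuration $\langle u,B-b\rangle_i$.

The players move simultaneously. The higher bid wins, Player 1 wins ties, and the next configuration is the prize of the winning move. An *outcome* of a move is a configuration that it produces against some move of the other player. The prize is always an outcome, since the other player can bid 0 and propose the same vertex.

A *tender* maps every history, that is, every finite sequence of configurations, to a move. Two tenders and an initial configuration generate a *play*. A history or play is *consistent* with a tender if each of its steps is an outcome of the move that the tender prescribes. A tender *forces* $\Psi$ if all plays consistent with it satisfy $\Psi$. A tender of Player $i$ is *robust* if it forces $\Phi_i$.

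**Definition 1 (Admissibility [5]).** Fix an initial configuration. A tender $\tau'$ of Player $i$ *dominates* $\tau$ if the set of opposing tenders against which $\tau'$ satisfies $\Phi_i$ strictly contains the corresponding set for $\tau$. A tender is *admissible* if no tender dominates it. It is *admissible-winning* if it is admissible and satisfies $\Phi_i$ against every admissible tender of Player $-i$.

Robust tenders are clearly admissible-winning. Let $AW_i(v)$ be the set of budgets $B$ such that Player $i$ has an admissible-winning tender from $\langle v,B\rangle_i$.

**Problem 1 (AA-SYNT).** Given $\mathcal G,\Phi_1,\Phi_2$, decide whether there is a *successful split*, that is, an $x\in(0,1)$ with $x\in AW_1(v^0)$ and $1-x\in AW_2(v^0)$.

At a successful split, any two admissible-winning tenders generate a play in $\Phi_1\cap\Phi_2$.

**Remark 1.** Two conventions deserve comment. First, the formal definitions of [5] let bids depend only on the current configuration and actions only on the path. Their introduction and their admissibility proofs use full histories, and so do we.

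Second, [5] attaches a threshold budget $\mathbb B_i$ to each tender and leaves implicit how the play depends on the actual initial budget. We make that budget part of the solution. One could instead ask for $\mathbb B_1+\mathbb B_2<1$ with $(\mathbb B_i,1)\subseteq AW_i(v^0)$ for both $i$. We call this the *threshold version*. Our algorithm decides it too, but it can fail for overlapping reachability objectives on binary graphs (Example 3).

## 4 An Aside on Zero-Sum Bidding Games

Let $\Psi$ be a Muller objective. A BSCC is *good* if the paths that visit exactly its vertices infinitely often satisfy $\Psi$. By [15,16], there is a unique function $\theta_\Psi\colon V\to[0,1]$ that is 0 on good BSCCs, is 1 on the other BSCCs, and satisfies
$$\theta_\Psi=\tfrac12(\theta_\Psi^-+\theta_\Psi^+).$$
Moreover, $1-\theta_\Psi$ is the value of the SSG in which a fair coin selects who moves and the goal is to reach a good BSCC. Thus $\theta_\Psi$ takes rational values of polynomial bit-length. Uniqueness gives $\theta_{\Psi^c}=1-\theta_\Psi$.

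The next lemma is essentially known [3,15,16]. We include the proof because we need the winner exactly at the threshold.

**Lemma 1.** *Player 1 can force $\Psi$ from $\langle v,B\rangle_1$ iff $B\ge\theta_\Psi(v)$ and some path from $v$ satisfies $\Psi$. Player 2 can force $\Psi$ from $\langle v,B\rangle_2$ iff $B>\theta_\Psi(v)$ or all paths from $v$ satisfy $\Psi$. In particular, if one player cannot force $\Psi$, the other can force $\Psi^c$.*

*Proof.* The condition for Player 1 and $\Psi$ is the negation of the condition for Player 2 and $\Psi^c$. It therefore suffices to prove that the conditions are sufficient. Write $\theta=\theta_\Psi$ and $\delta=(\theta^+-\theta^-)/2$. Call an edge $(v,u)$ *descending* if $\theta(u)=\theta^-(v)$.

Let $\theta(v)<1$, and let $w$ minimize $\theta$ among the vertices reachable from $v$ by descending edges. Every vertex so reachable from $w$ has $\theta^-=\theta=\theta^+=\theta(w)$, so all its edges are descending. These vertices contain a BSCC, which is good because $\theta(w)<1$. For each such $v$, fix a nonempty descending path that enters a good BSCC and visits all its vertices. Let $N$ bound the lengths of these paths.

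Suppose that the *slack* $B-\theta(v)$ is positive. The player proceeds in phases. In a phase that starts with slack $s$, it sets $\varepsilon=2^{-N}s$, follows the fixed path of the current vertex, and bids $\delta+2^{j-1}\varepsilon$ for the $j$-th edge. After $j$ wins the slack is $s-(2^j-1)\varepsilon>0$, so the bids are legal. The phase ends when the path is completed or a bidding is lost. In the latter case the slack is at least $s+\varepsilon=(1+2^{-N})s$. Slack is at most 1, so infinitely many phases complete their paths. Hence $\Psi$ holds.

If Player 1 has $B=\theta(v)<1$, it bids $\delta$ along a descending path that tours a good BSCC forever. If it is ever outbid, its slack becomes positive. If Player 1 has $B=1$, it wins every bidding with the bid 0 and can follow any path. The remaining case of Player 2 is trivial. ∎

Write $\theta_i=\theta_{\Phi_i}$. The *status* of a configuration for Player $i$ is *won* if the player can force $\Phi_i$, *lost* if no path from its vertex satisfies $\Phi_i$, and *open* otherwise. We order these as lost < open < won. Being lost depends only on the vertex, and it implies $\theta_i=1$. The status is monotone in the player's budget, and
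$$B>\theta_i(v)\ \Longrightarrow\ \langle v,B\rangle_i\text{ is won}\ \Longrightarrow\ B\ge\theta_i(v).\tag{1}$$

## 5 Admissible Tenders

### 5.1 A characterization

A zero bid of Player 2 never wins, so the vertex proposed with it is irrelevant. We assume that this vertex maximizes the status of the prize for Player 2.

**Definition 2 (Sensible moves).** Consider a move $(b,u)$ of Player $i$ at $\langle v,B\rangle_i$, with all statuses referring to Player $i$. At a lost configuration, every move is *sensible*. At a won configuration, a move is sensible if all its outcomes are won. At an open configuration, it is sensible if

- **(S1)** $B-b\le\theta_i^-(v)$, and
- **(S2)** $u$ maximizes the status of $\langle u,B-b\rangle_i$ over $E(v)$.

Note that the prize of a sensible move at a non-lost configuration is not lost.

**Theorem 1 (Admissible tenders).** *A tender $\tau$ of Player $i$ is admissible iff the following hold for every history $h$ consistent with $\tau$.*

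- **(A1)** *If $h$ ends in a won configuration, then all plays that extend $h$ and are consistent with $\tau$ satisfy $\Phi_i$.*
- **(A2)** *If $h$ ends in an open configuration, then $\tau(h)$ is sensible and some such play satisfies $\Phi_i$.*

*Admissible tenders exist from every configuration.*

*Proof. Necessity.* For each possible violation at $h$, we construct a dominating tender $\tau'$ that differs from $\tau$ only from $h$ onwards. If (A1) fails, let $\tau'$ force $\Phi_i$ from $h$. If $h$ ends in an open configuration and no consistent extension satisfies $\Phi_i$, let $\tau'$ follow a path in $\Phi_i$. This succeeds against a cooperating opponent.

Now let $h$ end in an open configuration $\langle v,B\rangle_i$, and let $\tau(h)=(b,u)$.

Suppose (S1) fails. Choose $b'$ with $b<b'<B-\theta_i^-(v)$, and a successor $u'$ with $\theta_i(u')=\theta_i^-(v)$. The tender $\tau'$ plays $(b',u')$. If it wins the bidding, it forces $\Phi_i$, which is possible by (1). Otherwise the outcome is the same as for $\tau$, and it continues as $\tau$. So $\tau'$ is never worse.

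Since $\langle v,B\rangle_i$ is not won, some outcome of $(b',u')$ is not won. This outcome has the form $\langle w,B+a\rangle_i$ with $a\ge b'$. Let the opponent propose $w$ with a bid in $(b,b')$. Then $\tau'$ succeeds. By monotonicity, $\tau$ reaches a configuration that is not won, from which the opponent forces $\Phi_i^c$.

Suppose (S2) fails. Let $\tau'$ keep the bid $b$ and propose a vertex whose prize has a higher status. After that prize, it forces $\Phi_i$ if it can and follows a path in $\Phi_i$ otherwise. After losing the bidding, it continues as $\tau$. The new prize is won or the old one is lost, so $\tau'$ is never worse. It is strictly better against an opponent that bids 0, forces $\Phi_i^c$ after the old prize, and cooperates after the new one.

*Sufficiency.* Let $\tau$ satisfy (A1) and (A2), and suppose that $\tau'$ succeeds and $\tau$ fails against some opponent. Let $h$ be the longest common prefix of the two plays. It ends in a configuration $\langle v,B\rangle_i$ that is not won, by (A1), and not lost, because $\tau'$ succeeds. Let $\tau(h)=(b,u)$ and $\tau'(h)=(b',u')$. We find an opposing move that gives distinct outcomes $c$ for $\tau$ and $c'$ for $\tau'$, where $c$ is not lost and $c'$ is not won.

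- *Case $b'=b$.* The original plays part after $h$, so they continue with the two prizes $c\ne c'$. Here $c$ is not won and $c'$ is not lost. By (S2), both are open.
- *Case $b'>b$.* Take the opposing move $(0,u)$. Then $c$ and $c'$ are the two prizes. The first is not lost. The second is not won by (1), since $B-b'<\theta_i^-(v)$.
- *Case $b'<b$.* Some opposing move gives $(b',u')$ an outcome that is not won. If its bid exceeds $(b+b')/2$, lower it to that value. By monotonicity, the outcome $c'$ is still not won. The bid now loses to $b$, so $c$ is the prize of $(b,u)$. It is not lost, and it has a smaller budget than $c'$.

Let the opponent generate $h$, play this move, cooperate with $\tau$ after $hc$, and force $\Phi_i^c$ after $hc'$. By (A1) and (A2), $\tau$ succeeds, whereas $\tau'$ fails. Hence $\tau'$ does not dominate $\tau$.

*Existence.* On first reaching a won configuration, start forcing $\Phi_i$. While the configuration is open, keep a path in $\Phi_i$, and replace it whenever the play leaves it. Bid the whole budget. Propose a vertex whose prize is won if there is one, and the next vertex of the path otherwise. This tender satisfies (A1) and (A2). ∎

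In all examples, $t_{12},t_1,t_2,t_\emptyset$ are sinks, and Player $i$ wants to reach $t_i$ or $t_{12}$.

**Example 1.** Let $E(v^0)=\{t_{12},t_\emptyset\}$, with equal budgets. Once $t_\emptyset$ is deleted, bidding 0 is robust. In the original graph it violates (S1), and is dominated by bidding everything. Thus robust tenders of the pruned graph need not be admissible, contrary to [5, Lem. 3]. We do not use that lemma. △

### 5.2 Reduction to a zero-sum game

From now on, $X$ is one of the players and $Y$ is the other. A *run* is a finite or infinite sequence $c_0c_1\ldots$ of configurations, together with sensible moves $n_0,n_1,\ldots$ of $Y$ such that $c_{k+1}$ is an outcome of $n_k$. A tender of $Y$ *realizes* the run if it plays $n_k$ after $c_0\ldots c_k$ for every $k$. By Theorem 1, admissible tenders use only sensible moves, and each of their plays has the following property:
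$$\text{it satisfies }\Phi_Y\text{, or none of its configurations is won for }Y.\tag{2}$$

**Lemma 2.** *Every finite run, and every infinite run with property (2), is realized by an admissible tender of $Y$.*

*Proof.* Statuses refer to $Y$. Play the moves $n_k$, and *switch* to an admissible tender of the current configuration as soon as the play leaves the run or the run ends. We check (A1) and (A2) at each prefix $c_0\ldots c_k$ before the switch.

If $c_k$ is won, then so are all outcomes of all $n_j$ with $j\ge k$. A consistent play either switches at a won configuration or is the infinite run. In both cases it satisfies $\Phi_Y$.

Let $c_k$ be open, and suppose that no consistent extension satisfies $\Phi_Y$. Then every later switch happens at a lost configuration. By induction on $j\ge k$, the prize of $n_j$ is not lost, so it equals $c_{j+1}$ and is the only non-lost outcome of $n_j$. The run is therefore infinite, and all these $c_j$ are open.

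Let $z_j$ be the budget of $X$ in $c_j$, and let $b_j$ be the bid of $n_j$. Then $z_{j+1}=z_j+b_j$. If $z_j>0$, then $b_j\ge z_j$, since otherwise $X$ could produce a second non-lost outcome by bidding $z_j$. A positive budget would thus double forever, so $z_j=b_j=0$ for all $j\ge k$.

Player 1 has no open configuration with budget 1, so $X=1$. Then $X$ wins these ties and can choose any successor. Hence each vertex from $c_k$ onwards has exactly one non-lost successor. Some path from the vertex of $c_k$ satisfies $\Phi_Y$, and it must be the path of the run. This is a contradiction. ∎

**Definition 3 (The game $\Gamma_X$).** The positions of $\Gamma_X$ are the configurations. At a configuration that is won or lost for $X$, the game stops with that result. Otherwise, $X$ announces a sensible move, and $Y$ selects a configuration that results from it against some sensible move of $Y$. An infinite play is winning for $X$ if it satisfies $\Phi_X$ or violates (2).

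**Lemma 3.** *$X$ has an admissible-winning tender from a configuration iff $X$ wins $\Gamma_X$ from it.*

*Proof.* By (A2), an admissible-winning tender is a strategy in $\Gamma_X$. By Lemma 2, any play of $\Gamma_X$ that it loses would give an admissible opponent that defeats it.

Conversely, follow a winning strategy of $\Gamma_X$. Switch to an admissible tender when the configuration becomes won or the history ceases to be a play of $\Gamma_X$. An admissible opponent moves sensibly and ensures (2), so $\Phi_X$ holds against it. By Lemma 2, every history before the switch arises against some admissible opponent. It therefore has a consistent extension in $\Phi_X$, and the tender is admissible by Theorem 1. ∎

## 6 Assume-Admissible Decentralized Synthesis

### 6.1 Solutions with one robust tender

**Theorem 2 (A closed-form interval).** *Let $\Psi=\Phi_1\cup\Phi_2^c$. On every graph, each $x>0$ with*
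$$\theta_\Psi(v^0)\le x<1-\theta_2(v^0)$$
*is a successful split at which Player 2 has a robust tender. On binary graphs, the length of this interval is the probability that the uniform random walk from $v^0$ satisfies $\Phi_1\cap\Phi_2$. If that probability is positive, a split and descriptions of both tenders are computable in polynomial time.*

*Proof.* The initial configuration is won for Player 2, and so is every configuration reachable from it in $\Gamma_1$. By Lemma 1, Player 1 has a tender $\tau$ that forces $\Psi$. No history consistent with $\tau$ ends in a configuration that is both won for Player 2 and lost for Player 1.

We adapt $\tau$ to $\Gamma_1$. Suppose it prescribes $(b,u)$ at an open configuration $\langle v,B\rangle_1$, so that $B<1$.

- If $B-b\ge\theta_1^-(v)$, bid $B-\theta_1^-(v)$ and propose a successor that minimizes $\theta_1$. The prize is won by Lemma 1, so the move is sensible. Every other outcome is also an outcome of $(b,u)$.
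- If $B-b<\theta_1^-(v)$ and $u$ is not lost, then $(b,u)$ is sensible, and we keep it.
- If $B-b<\theta_1^-(v)$ and $u$ is lost, then every sensible move of Player 2 beats $b$, by the observation above. Replacing $u$ by a non-lost successor gives a sensible move with the same results in $\Gamma_1$.

Every play reaches a won configuration, or is infinite and consistent with $\tau$. In the latter case it satisfies $\Psi$, so it satisfies $\Phi_1$ or violates (2). Lemma 3 now applies.

On a binary graph, the equations defining $\theta_\Lambda$ show that $1-\theta_\Lambda(v^0)=\Pr[\Lambda]$ for every Muller objective $\Lambda$. The length of the interval is thus $\Pr[\Phi_2]-\Pr[\Phi_2\setminus\Phi_1]$. The tenders are described by $\theta_1,\theta_2,\theta_\Psi$, which solve linear systems, and by polynomially many finite or lasso-shaped paths. ∎

For overlapping reachability objectives the probability is positive, so we recover [5, Thm. 5].

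**Example 2 (Pruning is incomplete).** Let
$$E(v^0)=\{t_2,e,u\},\quad E(e)=\{t_1,t_2\},\quad E(u)=\{t_\emptyset,w\},\quad E(w)=\{t_{12},t_2\}.$$
The algorithm of [5] deletes $t_\emptyset$, obtains the thresholds $3/4$ and $1/4$ at $v^0$, and fails because their sum is 1. In the original graph, $\theta_\Psi(v^0)=5/8$ and $\theta_2(v^0)=1/4$, so all splits in $[5/8,3/4)$ are successful. Since $\theta_1(v^0)=3/4$, even the threshold version has a solution, with $\mathbb B_1=5/8$ and $\mathbb B_2=1/4$. △

**Example 3 (The threshold version on a binary graph).** Let
$$E(v^0)=\{g,w\},\quad E(g)=\{g',t_\emptyset\},\quad E(g')=\{t_2,t_\emptyset\},\quad E(w)=\{t_2,w'\},\quad E(w')=\{t_{12},t_1\}.$$
At $v^0,g,w$, the values of $\theta_1$ are $3/4,1,1/2$, and those of $\theta_2$ are $1/2,3/4,1/4$. With equal budgets, the initial configuration is open for both players.

If Player 1 bids less than $1/2$, then Player 2 can sensibly play $(1/2,g)$. If Player 1 bids $1/2$, it arrives at $w$ with no money, and Player 2 forces $t_2$.

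Player 2 must bid at least $1/4$ by (S1), and Player 1 can sensibly answer $(0,w)$. Player 2 keeps at most $1/4$, so Player 1 can force $t_1$ from $w$ and $t_\emptyset$ from $g$, using only sensible moves.

Hence $1/2$ belongs to neither $AW_i(v^0)$, and the threshold version has no solution. △

### 6.2 One round of $\Gamma_X$

We now solve $\Gamma_X$ in general. Write $\langle v,z\rangle$ for $\langle v,z\rangle_X$, and let $\lambda=1-\theta_Y$. Let $a\succ a'$ mean $a\ge a'$ if $Y=1$ and $a>a'$ if $Y=2$. Thus $Y$ wins a bidding iff its bid is $\succ$ the bid of $X$.

Suppose $\langle v,z\rangle$ is open for $X$, and that either all paths from $v$ satisfy $\Phi_Y$ or none do. From here on, all moves of $Y$ are sensible and (2) holds, so $Y$ wins by forcing $\Phi_X^c$. We stop $\Gamma_X$ at these configurations with a loss for $X$. The remaining configurations that are open for $X$ are called *active*.

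Fix an active configuration $\langle v,z\rangle$, and let $s\in\{\text{open},\text{won}\}$ be its status for $Y$. Abbreviate $\mu=\theta_X^-(v)$ and $\lambda^\pm=\lambda^\pm(v)$. Conditions (S1) and (S2) say that the prize of $X$ lies in a set $P_X$ that depends only on $v$. The least sensible bid of $X$ is $b_0=\max(0,z-\mu)$.

If $s$ is open, the sensible moves of $Y$ are likewise those whose prize lies in a set $P_Y$ that depends only on $v$. The least sensible bid of $Y$ is $\max(0,\lambda^+-z)$.

If $s$ is won, let $P_Y$ consist of the configurations at successors of $v$ that are won for $Y$. A move of $Y$ with bid $b$ is then sensible iff
$$\text{its prize is in }P_Y\quad\text{and}\quad b\succ z-\lambda^-.\tag{3}$$
To see this, apply Lemma 1 to the outcomes in which $X$ wins the bidding.

- For $Y=1$, these have an arbitrary successor and a budget in $[0,z-b)$. All are won for $Y$ iff $z-b\le\lambda^-$. Here we use that $\lambda^->0$ excludes lost successors.
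- For $Y=2$, the budgets form $[0,z-b]$. All are won for $Y$ iff $z-b<\lambda^-$. Here we use that $\lambda^-$ is attained at a successor from which some path violates $\Phi_Y$. Such successors exist, and all others have $\lambda=1$.

Call the configuration *yielding* if every sensible move of $Y$ beats the bid $b_0$. Lowering a bid keeps a won prize won, so the configuration is yielding exactly under the following conditions.

| Case | Condition |
|---|---|
| $s$ open | $\max(0,\lambda^+-z)\succ\max(0,z-\mu)$ |
| $s$ won, $Y=1$ | $z\le\mu$ or $\lambda^-\le\mu$ |
| $s$ won, $Y=2$ | $\lambda^-\le\min(z,\mu)$ |

As $z$ grows, $s$ changes at most once, and so does the truth value of each condition. The active configurations at $v$ therefore split into at most four intervals, on each of which $s$ and the property of being yielding are constant. We call these intervals *cells*.

A *cut* is a set $[r,\infty)$ or $(r,\infty)$ with $r\in[0,1]$. Let $\top=[0,\infty)$ and $\bot=(1,\infty)$. Cuts are closed under union, intersection, topological closure $\operatorname{cl}$, interior $\operatorname{int}$, and averaging:
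$$A\oplus A'=\{(a+a')/2: a\in A,\ a'\in A'\}.$$
For a cell $q$ and a set $Z$ of configurations, define the cuts
$$\begin{aligned}
L&=\bot\cup\{w:\text{ some }\langle u,z'\rangle\in P_X\cap Z\text{ has }z'\le w\},\\
U&=\{w\ge0:\text{ every }\langle u,z''\rangle\in P_Y\text{ with }z''\succ w\text{ is in }Z\}.
\end{aligned}$$
Let $M=[\lambda^-,\infty)\oplus U$ if $s$ is won, and $M=\bot$ otherwise. Finally, let
$$F_q(Z)=\Big(L\cap\big((L\oplus U)\cup M\big)\Big)\ \cup\ \begin{cases}U\cup M&\text{if $q$ is yielding,}\\ \bot&\text{otherwise.}\end{cases}$$

**Lemma 4 (One round).** *At $\langle v,z\rangle\in q$, Player $X$ can ensure that the next position of $\Gamma_X$ is in $Z$ iff $z\in F_q(Z)$.*

*Proof.* Consider a sensible move of $X$ whose prize has budget $z'\le z$. The sensible moves of $Y$ that beat it have as prizes exactly the elements of $P_Y$ whose budget satisfies $z''\succ2z-z'$ and, if $s$ is won, $z''\succ2z-\lambda^-$. All of them lie in $Z$ iff
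$$2z-z'\in U\quad\text{or}\quad z\in M.\tag{4}$$
Condition (4) is preserved when $z'$ decreases. Hence $X$ has a sensible move that satisfies (4) and has its prize in $Z$ iff $z\in L\cap((L\oplus U)\cup M)$. Every such move ensures $Z$.

Any other sensible move that ensures $Z$ has its prize outside $Z$, so every sensible move of $Y$ beats it. Moves that are always beaten exist precisely in yielding cells. Their results are the prizes of all sensible moves of $Y$, each of which also beats the bid 0. By (4) with $z'=z$, these lie in $Z$ iff $z\in U\cup M$. ∎

Let $A=(A_q)$ be a family of cuts, one for each cell. Let $Z(A)$ consist of the configurations won for $X$ and, for each cell $q$, those $\langle v,z\rangle\in q$ with $z\in A_q$. For a rational $r\in[0,1]$ and a cut $C$, the *test* $[r\in C]$ is $\top$ if $r\in C$, and $\bot$ otherwise.

**Lemma 5.** *Given $\theta_1,\theta_2$, one can construct in polynomial time a term for $F_q(Z(A))$ built from the variables $A_{q'}$, rational constant cuts, tests, and the operations $\cup,\cap,\oplus,\operatorname{cl},\operatorname{int}$.*

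*Proof.* It suffices to express $L$ and $U$. Split $P_X$ and $P_Y$ into polynomially many pieces $\{u\}\times J$, where $J$ is a nonempty rational interval. Do so in such a way that each piece lies within a cell $q'$, within the stopping positions winning for $X$, or within those losing for $X$. Accordingly, let $C$ be $A_{q'}$, $\top$, or $\bot$. On this piece, $Z(A)$ contains exactly the budgets $J\cap C$.

The condition $J\cap C\ne\emptyset$ is a test. It says $\sup J\in C$ if $\sup J\in J$, and $\sup J\in\operatorname{int}C$ otherwise. Likewise, $J\subseteq C$ says $\inf J\in C$ if $\inf J\in J$, and $\inf J\in\operatorname{cl}C$ otherwise.

Let $J^\uparrow$ be the upward closure of $J$, and let $J^>$ be the set of numbers that exceed all elements of $J$. Since $C$ is upward closed,
$$L=\bot\cup\bigcup_{\text{pieces of }P_X}\big(C\cap J^\uparrow\cap[J\cap C\ne\emptyset]\big).$$
Similarly, $J\cap[w,\infty)\subseteq C$ holds iff $w\in C$, or $w\in J^>$, or $J\subseteq C$. Put
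$$U_0=\top\cap\bigcap_{\text{pieces of }P_Y}\big(C\cup J^>\cup[J\subseteq C]\big).$$
Then $U=U_0$ if $Y=1$, and $U=\operatorname{cl}U_0$ if $Y=2$. ∎

### 6.3 Credit games

We evaluate these terms by a game.

**Definition 4 (Credit games).** A *credit game* is played by $X$ and $Y$ on a finite graph of nodes. A position $(p,z)$ consists of a node and a real *credit*. Player $X$ wins at once if $z>1$ and loses at once if $z<0$. Otherwise, the next step depends on the type of $p$.

- At a $\cup$-node, $X$ chooses a successor. At a $\cap$-node, $Y$ does. The credit is unchanged.
- At a $\oplus$-node with branches to $p_1,p_2$, Player $X$ chooses $z_1,z_2$ with average $z$. Then $Y$ chooses one of the positions $(p_j,z_j)$.
- At an int-node, $X$ chooses a strictly smaller credit. At a cl-node, $Y$ chooses a strictly larger one. The play moves to the only successor.
- At a test node with rational $r\in[0,1]$, the play moves to the only successor with credit $r$.
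- At a constant node with a rational cut $C$, the game stops, and $X$ wins iff $z\in C$.

An infinite play is winning for $X$ iff it satisfies a given two-parity condition on the nodes.

The credit game $H_X$ has one *main node* for each cell $q$. Its only successor is the root of the term from Lemma 5, and each occurrence of a variable $A_{q'}$ is an edge to the main node $q'$. A main node at vertex $v$ has the colours $(\mathit{Col}_X(v),\mathit{Col}_Y(v)+1)$ if its cell is won for $Y$, and $(\mathit{Col}_X(v),1)$ otherwise. All other nodes have the colours $(0,0)$.

**Lemma 6.** *For $\langle v,z\rangle\in q$, Player $X$ wins $\Gamma_X$ from $\langle v,z\rangle$ iff $X$ wins $H_X$ from $(q,z)$.*

*Proof.* A *round* of $H_X$ leads from one main node to the next. Induction on terms shows the following for every family $A$ of cuts. From $(q,z)$, Player $X$ can ensure that the round ends in a win or in some $(q',z')$ with $z'\in A_{q'}$ iff $z\in F_q(Z(A))$. We use this and Lemma 4 to run the two games side by side through the same cells.

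Suppose $X$ has a winning strategy in $\Gamma_X$. We keep the credit at least as large as the budget. Let $O$ be the set of possible next configurations under the strategy. Let $A_{q'}$ be the least cut containing the budgets of $O\cap q'$. Then $O\subseteq Z(A)$, so the budget, and hence the credit, lies in $F_q(Z(A))$. In $H_X$, Player $X$ can therefore win or reach some $(q',z')$ with $z'\in A_{q'}\cap[0,1]$. Some configuration of $O\cap q'$ has budget at most $z'$, and we continue from it.

Suppose $X$ has a winning strategy in $H_X$. We keep the budget at least as large as the credit. Let $O$ be the set of positions at which the next round can start under the strategy. Let $A_{q'}$ be the least cut containing their credits at $q'$. The credit, and hence the budget, lies in $F_q(Z(A))$. In $\Gamma_X$, Player $X$ can therefore win or reach a cell $q'$ with a budget in $A_{q'}$. This budget is at least the credit of some position of $O$ at $q'$, and we continue from that position.

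Along an infinite play of $\Gamma_X$, the status for $Y$ is always open or eventually always won. By the choice of colours, the two winning conditions agree on the common sequence of cells. ∎

**Lemma 7 (Solving credit games).** *At every node of a credit game, the credits winning for $X$ form a cut whose endpoint is a rational of polynomial bit-length. Deciding whether $X$ wins from a given rational position is in NP. For a fixed number of colours, the cuts and a description of a winning strategy are computable in polynomial time with an SSG oracle.*

*Proof. Step 1: no tests, credit different from the value.* Form a stochastic game by tossing a fair coin at $\oplus$-nodes and passing through int- and cl-nodes. At a constant with endpoint $r$, let $X$ lose with probability $r$ and win otherwise. Let $\mathit{val}(p)$ be the probability that $X$ loses under optimal play. For a positional strategy $f$ of $X$, let $\mathit{val}_f(p)$ be the largest such probability that $Y$ can achieve against $f$. By (K1), $\mathit{val}_f$ is computable in polynomial time, and it equals $\mathit{val}$ for an optimal $f$.

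We claim that $X$ wins from $(p,z)$ whenever $z>\mathit{val}_f(p)$. Open an account for each triple $(o,j,n)$, where $o$ is a $\oplus$-node, $j\in\{1,2\}$, and $n\ge1$. Give it the balance $2^{-n}\varepsilon$, with $\varepsilon>0$ so small that the total balance $K$ is below $z-\mathit{val}_f(p)$. At each visit to $o$ from the $n$-th onwards, this account doubles if branch $j$ is taken and drops to zero otherwise. At every $\oplus$-node, the two possible next totals $K_1,K_2$ thus have average $K$.

Player $X$ follows $f$ and maintains the invariant
$$z>\mathit{val}_f+K.$$
At a $\oplus$-node, it can choose $z_j>\mathit{val}_f(p_j)+K_j$ for both $j$. At an int-node, it gives up half the gap. Choices of $Y$ at $\cap$-nodes do not increase $\mathit{val}_f$. By the invariant, every finite play is winning for $X$.

In an infinite play $z\le1$, so $K<1$ and $\mathit{val}_f<1$ throughout. If a $\oplus$-node is visited infinitely often, both its branches are taken infinitely often, since otherwise some account would double forever. The nodes visited infinitely often therefore form an end component of the MDP of $f$. Inside it, $Y$ can almost surely visit exactly these nodes infinitely often. Since $\mathit{val}_f<1$ there, this set of nodes is winning for $X$. This proves the claim.

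Dually, $Y$ wins whenever $z<\mathit{val}(p)$. Fix an optimal finite-memory strategy of $Y$, take the product with its memory, and let $\mathit{val}'$ be the least loss probability that $X$ can achieve in this MDP. Player $Y$ maintains $z<\mathit{val}'-K$. At a $\oplus$-node, every choice of $z_1,z_2$ leaves a branch that preserves this inequality. At a cl-node, $Y$ adds half the gap. Finite plays are then losing for $X$. In an infinite play, $K<1$ and $\mathit{val}'>0$, so the same end-component argument shows that $X$ loses.

*Step 2: no tests, credit equal to the value.* Define a finite game $T_f$ in which node $p$ stands for the position $(p,\mathit{val}_f(p))$.

- At $\cup$- and $\cap$-nodes, moving to a smaller value wins for $X$, moving to a larger value loses, and otherwise the play continues.
- At a $\oplus$-node, $X$ takes $z_j=\mathit{val}_f(p_j)$ and $Y$ chooses the branch.
- A cl-node wins for $X$, an int-node loses, and a constant wins iff it contains its endpoint.

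Infinite plays keep their winner. By Step 1, if $X$ wins $T_f$ from $p$, then $X$ wins from $(p,\mathit{val}_f(p))$. If $f$ is optimal, the converse holds too, because any other choice at a $\oplus$-node has some $z_j<\mathit{val}(p_j)$.

Games without tests are thus determined, and their winning sets are cuts with endpoints $\mathit{val}(p)$. A win of $X$ has a certificate checkable in polynomial time, namely $f$ and a positional strategy in $T_f$.

*Step 3: tests.* Let $H$ be an arbitrary credit game. Extend its nodes so that they remember, for each colouring, the largest colour seen since the previous test. The blow-up is polynomial. Let $R$ be the set of test nodes, each *labelled* with the colours it remembers. For $S\subseteq R$, obtain $H[S]$ by replacing the tests in $S$ with $\top$ and the other tests with $\bot$. Say that $S$ *suffices* for $o\in R$ if $X$ wins $H[S]$ from the position that follows $o$ in $H$.

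In the *summary game* on $R$, Player $X$ names a set $S$ that suffices for the current test, and $Y$ chooses the next test from $S$. A player who cannot move loses. Infinite plays are judged by their labels. This is a finite two-parity game. Let $S^*\subseteq R$ be the winning region of $X$. We claim that $H$ and $H[S^*]$ have the same winning positions.

If $X$ wins $H[S^*]$, it follows its winning strategy until the first test. After each test, it wins $H[S]$ for the set $S$ named by its summary strategy. A play with finitely many tests ends with a winning play of some $H[S]$. A play with infinitely many tests induces a winning play of the summary game.

If $Y$ wins $H[S^*]$, it wins $H$ without a test or reaches a test $o\notin S^*$. Let $D$ be the set of answers that its winning summary strategy gives to the legal choices of $X$ at this point. The set $R\setminus D$ does not suffice for $o$, since the answer to it would lie both inside and outside $D$. By Step 2, $Y$ wins $H[R\setminus D]$ from the position after $o$. So it wins without another test, or reaches a test in $D$ and repeats the argument. This proves the claim, and with it the first assertion of the lemma.

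*Step 4: complexity.* For the NP bound, guess $S\subseteq R$ and a set $S_o\subseteq S$ for each $o\in S$. Guess certificates that each $S_o$ suffices for $o$ and that the given position is winning in $H[S]$. Check that all infinite paths of the graph with edges $o\to o'$, for $o'\in S_o$, are winning. By (K1), this takes polynomial time and positional summary strategies suffice.

For a fixed number of colours, first take the product with a deterministic parity automaton of constant size. This leaves one parity condition, with colours $0,\ldots,d$ for a constant $d$. Each $H[S]$ is now solved by (K2) and one finite parity game with $d+1$ colours.

Let $R_j$ be the set of tests with label $j$. The usual formula for parity games expresses $S^*$ as a nested fixed point of the monotone map
$$(S_0,\ldots,S_d)\mapsto\Big\{o\in R:\ \textstyle\bigcup_j(S_j\cap R_j)\text{ suffices for }o\Big\}.$$
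Fixed-point iteration computes $S^*$ and a positional summary strategy with $(|R|+2)^{O(d+1)}$ evaluations of this map. Each evaluation solves one game $H[S]$. ∎

### 6.4 The complexity of AA-SYNT

The lower bound exploits (S1). Player 2 is obliged to hand back whatever it gains, and this lets the auctions simulate a turn-based game.

**Lemma 8.** *AA-SYNT is NP-hard for overlapping parity objectives.*

*Proof.* By (K3), it is NP-hard to decide whether Eve wins $\Phi_2\cup\Phi_1^c$ against Adam in a turn-based game with parity conditions $\Phi_1,\Phi_2$. By inserting vertices of colour 0, we may assume that plays alternate between Eve's vertices $V_E$ and Adam's vertices $V_A$, starting at $u_0\in V_A$.

Add the four sinks, coloured so that exactly $t_i$ and $t_{12}$ satisfy $\Phi_i$. Put $s_0=e_0=t_1$, and add vertices with the following successors, for $j=1,2,3$:
$$E(g)=\{t_{12},t_\emptyset\},\quad E(s_j)=\{s_{j-1},t_{12}\},\quad E(e_j)=\{e_{j-1},t_2\},\quad E(v^0)=\{u_0,e_3,t_1\}.$$
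Add an edge to $s_3$ from every vertex of $V_E$, and an edge to $g$ from every vertex of $V_A$. The only BSCCs are the sinks, and the thresholds are as follows.

| | $g$ | $s_3$ | $e_3$ | $V_E$ | $V_A$ | $v^0$ |
|---|---|---|---|---|---|---|
| $\theta_2$ | 1/2 | 1/8 | 1/8 | 1/4 | 3/8 | 9/16 |
| $1-\theta_1$ | 1/2 | 1 | 1/8 | 5/6 | 2/3 | 9/16 |

Let $z$ denote the budget of Player 2. At $g$, all sensible moves propose $t_{12}$, so Player 2 wins $\Gamma_2$. At $s_3$ or $e_3$ with $z\le1/8$, Player 1 forces $t_1$, so Player 2 loses $\Gamma_2$.

*Suppose Eve wins.* Take $z=9/16$. This configuration is won for Player 1, so it remains to show that Player 2 wins $\Gamma_2$. It first plays $(15/32,u_0)$, which cannot be outbid and leaves it $3/32$. Afterwards, while the configuration is open, it plays as follows.

- In $V_A$, it bids $z$ and proposes $g$.
- In $V_E$, it bids $z-1/8$ and proposes the vertex chosen by Eve's strategy.

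These moves are sensible. They maintain $z>1/16$ in $V_A$ and $z>1/8$ in $V_E$.

If Player 1 ever wins a bidding in $V_E$, then $z>1/8$ afterwards. At $s_3$, this is won for Player 2. In $V_A$, the configuration is won already, or the next step leads to $g$ or to $V_E$ with $z>1/4$. In each case Player 2 wins. An infinite play therefore follows Eve's strategy and satisfies $\Phi_2\cup\Phi_1^c$. Its configurations are won for Player 1, so it is winning for Player 2 in $\Gamma_2$.

*Suppose Adam wins.* If $z>9/16$, Player 2 can win the first bidding, reach $e_3$ with more than $1/8$, and force $t_2$. This tender is admissible and violates $\Phi_1$, so $1-z\notin AW_1(v^0)$.

Let $z\le9/16$. We show that Player 2 loses $\Gamma_2$. Player 1 bids everything and proposes $t_1$. If it is outbid, Player 2 keeps less than $1/8$. The move is therefore sensible, and we only need to consider plays that enter $u_0$. From there, Player 1 maintains $z\le1/8$ in $V_A$ and $z\le1/4$ in $V_E$.

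- In $V_A$, it bids $z$, wins the bidding, and follows Adam's strategy.
- In $V_E$, it plays $(0,s_3)$. The configuration is open for Player 2, so (S1) gives $z\le1/8$ after the step, either at $s_3$ or in $V_A$.

All outcomes of these moves are won for Player 1, so the moves are sensible. The play reaches $s_3$ with $z\le1/8$, or is infinite and satisfies $\Phi_1\setminus\Phi_2$. Hence $z\notin AW_2(v^0)$, and no split is successful. ∎

We can now state the main result.

**Theorem 3 (Assume-admissible synthesis on arbitrary graphs).** *Consider finite graphs with two parity objectives, in the model of Section 3.*

1. *Each set $AW_i(v)$ is a union of at most four intervals with rational endpoints of polynomial bit-length.*
2. *For every fixed number of colours, and in particular for reachability and Büchi objectives, these sets are computable exactly in polynomial time with an SSG oracle. Hence AA-SYNT and its threshold version are in NP ∩ coNP. For every rational budget in $AW_i(v)$, one can construct an admissible-winning tender that is computable on histories with rational budgets.*
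3. *For an unbounded number of colours, AA-SYNT is NP-complete.*

*Proof.* By Lemmas 3, 6 and 7, $AW_X(v)$ consists of the won budgets and a final segment of each of at most four cells. The last cell is adjacent to the won budgets. This gives part 1.

For part 2, compute $\theta_1,\theta_2$ with the oracle, build $H_1,H_2$ by Lemma 5, and apply Lemma 7. The class NP ∩ coNP is closed under polynomial-time Turing reductions.

The proofs of Lemmas 6 and 3 turn the strategy of Lemma 7 into a tender. That strategy can make all its numerical choices piecewise affine in the credit. The sets $O$ in Lemma 6 are then definable in linear arithmetic, so suitable rational moves and credits can be computed in each round.

For part 3, hardness is Lemma 8. By part 1, if a successful split exists, then one of polynomial bit-length exists. Guess it together with $\theta_1,\theta_2$, and verify these functions by their defining equations. For each player, check that the initial configuration is won, or that it is active and winning in the credit game. The latter is in NP by Lemma 7. ∎

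**Remark 2.** Removing the oracle from part 2 would give a polynomial-time algorithm for deciding whether $\theta(v)<1/2$ in a reachability bidding game. Given such a game, merge its targets into $t_1$, and merge the vertices that cannot reach them into $t_2$. Add $E(w)=\{t_{12},t_1\}$ and $E(v^0)=\{v,w,t_1\}$. Then
$$\theta_1(v^0)=\tfrac12\theta(v)\qquad\text{and}\qquad1-\theta_2(v^0)=\tfrac12\max\big(\theta(v),\tfrac12\big).$$
If $\theta(v)<1/2$, some split gives both players robust tenders. Otherwise $\theta_1(v^0)+\theta_2(v^0)=1$. Every BSCC is good for $\Phi_1$ or $\Phi_2$, so $\theta_{\Phi_i\setminus\Phi_{-i}}=1-\theta_{-i}$. By Lemma 1, at every split some Player $i$ can force $\Phi_i\setminus\Phi_{-i}$, and no split is successful.

## 7 Related Work

The framework and the assume-admissible problem are from [5]. The introduction of that paper announces an NP ∩ coNP bound on general graphs, but its body leaves the assume-admissible case open. Theorem 3 proves this bound for a fixed number of colours and shows that it fails for general parity objectives unless NP = coNP.

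Later work extends auction-based scheduling in other directions. These include vertices owned by a player [2], several players with discrete bids [6], and several players with continuous bids and a bounded horizon [10]. Randomized schedulers combined with conventions are studied in [4]. These works concern zero-sum guarantees, equilibria, or conventions rather than admissibility.

Describing admissibility through three statuses goes back to Berwanger [8], and assume-admissible synthesis to Brenguier, Raskin and Sankur [9]. Section 5 follows the plan that Basset, Geeraerts, Raskin and Sankur [7] use for finite concurrent games. They combine a local condition on moves with a global condition on plays, and then pass to a zero-sum game. We add the explicit rule (S1) and solve the resulting game, which has a continuum of positions and moves.

Credit games without tests are a variant of Martin's auxiliary game [17]. Step 1 of Lemma 7 is an instance of the known correspondence between bidding and random turns [15,16], which Asadi et al. [2] extend to parity games with player-owned vertices. The accounts in that step are a standard martingale device. Tests resemble the obligations of Chatterjee and Piterman [13], and the sets $S_o$ play the role of their choice sets.

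A recent preprint [18] solves turn-based stochastic mean-payoff games, and hence SSGs, in deterministic quasipolynomial time. With that algorithm as the oracle, the sets in Theorem 3(2) are computed in quasipolynomial time.

## 8 Conclusion and Future Work

We characterized admissible tenders and used the characterization to decide assume-admissible synthesis for two parity objectives on every finite graph. For a fixed number of colours, the problem reduces to simple stochastic games. In general, it is NP-complete.

Several questions remain. Our hardness proof relies on ties always going to the same player, and other tie-breaking rules might lower the complexity. We have not determined how much memory admissible-winning tenders need. Finally, with three or more tenders the budgets are no longer described by a single number, so cuts would have to be replaced by a different representation.
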